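# The Hidden Entropic Barrier of Regularized Two-Layer ReLU Networks: the Exact Exponent of Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long noisy gradient descent needs to reach a global optimum of a two-layer ReLU network with weight decay, in the limit of small noise. Consider $n$ samples, $d$ inputs and $K$ outputs, and set $\nu=\max\{1,\min(d,K)/2\}$. We show that (i) for every data set, every initialization and every width $m\geqslant 2nK+3$, Langevin dynamics at temperature $\varepsilon$ comes within $\widetilde O(\varepsilon)$ of the optimal value in time $\widetilde O(\varepsilon^{-\nu})$, (ii) the exponent $\nu$ cannot be lowered at any width, (iii) cooling at rate $t^{-a}$ converges almost surely to the optimal value if $a<1/\nu$ and can fail if $a>1/\nu$, and (iv) with at least three inputs and three outputs, noisy SGD with step sizes $1/\sqrt k$ can converge to a suboptimal value although the loss has no spurious valley. The obstacle is entropic. To leave a suboptimal plateau, one neuron must diffuse to the origin inside a cone whose dimension can be as large as $\min(d,K)$.

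## 1 Introduction

Fix a data matrix $X\in\mathbb R^{n\times d}$, a width $m$ and a parameter $\beta>0$. A network $\theta=(z_1,\dots,z_m)$ consists of neurons $z_j=(u_j,\alpha_j)\in\mathbb R^d\times\mathbb R^K$, and its training loss is

$$
\mathcal L(\theta)=\ell\big(\widehat Y(\theta)\big)+\frac\beta2\|\theta\|^2,\qquad \widehat Y(\theta)=\sum_{j=1}^m\sigma(Xu_j)\alpha_j^\top . \tag{1}
$$

Here $\sigma$ is the ReLU, and $\ell:\mathbb R^{n\times K}\to[0,\infty)$ is convex and real analytic, as are the squared and cross-entropy losses. We write $\mathcal P^*$ for the infimum of (1) over all widths.

For $K=1$, Wang, Lacotte and Pilanci (2022) proved that $2n+2$ neurons exclude spurious valleys: every network is joined to a global optimum by a path of non-increasing loss. Their path first frees some neurons at constant loss and then regrows them in better directions. It extends to $K$ outputs with $nK$ in place of $n$. They left open whether stochastic gradient descent (SGD) finds a global optimum at such widths.

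The first part of their path is flat, so it has to be traveled by noise. We study Langevin dynamics at temperature $\varepsilon$,

$$
d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt{2\varepsilon}\,dB_t, \tag{2}
$$

and its discrete version

$$
\theta_{k+1}=\theta_k-\gamma_k\widehat g_k+\sqrt{2\gamma_k\varepsilon_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I). \tag{3}
$$

The vector $\widehat g_k$ is computed by backpropagation from an unbiased estimate of $\nabla\ell$ that is bounded on bounded sets, such as a minibatch estimate. Adding Gaussian noise of fixed variance to $\widehat g_k$ corresponds to $\varepsilon_k\propto\gamma_k$. We call this case *noisy SGD*.

Our main result is that the worst-case convergence time of (2) is $\varepsilon^{-\nu+o(1)}$, where

$$
\kappa=\min(d,K),\qquad \nu=\max\{1,\kappa/2\}.
$$

The heuristic is as follows. On a plateau of local minima, a small neuron moves like a Brownian motion with diffusivity $\varepsilon$ in a cone of dimension at most $\kappa$. It can leave that cone only when its norm is about $\sqrt\varepsilon$. Hitting a ball of this radius takes time about $1/\varepsilon$ in the recurrent dimensions $\kappa\leqslant2$, and $\varepsilon^{-\kappa/2}$ in the transient ones.

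### 1.1 Prior and related work

Haeffele and Vidal (2017) showed that a local minimum with a zero neuron is global. Descent paths and connectivity were studied by Venturi et al. (2019), Wang et al. (2022) and Kim et al. (2025). Sahiner et al. (2021) related vector outputs to completely positive matrices, which appear in our example. Plateaus of local minima with a distant exit go back to Fukumizu and Amari (2000); see also Petzka and Sminchisescu (2021). These results are geometric. Without noise, Boursier et al. (2026) showed that gradient flow on (1) can require exponentially many neurons.

For general potentials, annealing needs logarithmic cooling (Hajek, 1988; Holley et al., 1989), and the convergence bounds are exponential in $1/\varepsilon$ (Raginsky et al., 2017). The standard bounds for mean-field Langevin dynamics have the same dependence (Chizat, 2022; Nitanda et al., 2022). Azizian et al. (2025) identified the exponential rate of the global convergence time of SGD on smooth losses. Such estimates do not resolve polynomial factors. For smooth potentials without energy barriers, the path method of Holley et al. gives a polynomial bound whose degree grows with the number of parameters. Tsipory et al. (2026) obtained convergence to a loss floor for wide smooth networks through the tangent kernel.

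We also use a path method, and our paths start from the construction of Wang et al. The main new step is to thicken them so that their congestion has the optimal order.

### 1.2 Summary of our contributions

In Section 2, we show that one neuron can be shrunk by a factor $s$ while the Gibbs measure is compressed by only $s^{\kappa}$, although the neuron has $d+K$ parameters.

In Section 3, we turn this into a spectral bound for the set of suboptimal networks.

In Section 4, we prove global convergence of (2), of polynomial cooling, and of (3) with small steps. No assumption is made on the data.

In Section 5, we prove a matching lower bound at every width. It also applies to noisy SGD.

### 1.3 Notations

Constants $c,C>0$ may depend on $X,\ell,\beta,m$ and on other fixed parameters, but never on $\varepsilon$, which is always assumed small. We make no claim that they are polynomial in the dimensions.

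Set $N=nK+1$ and

$$
\psi(z)=\big(\sigma(Xu)\alpha^\top,\|z\|^2\big)\in\mathbb R^N,\qquad \Psi(\theta)=\sum_j\psi(z_j).
$$

Then $\psi$ is positively homogeneous of degree two, and $\mathcal L=\Phi\circ\Psi$ for the convex function $\Phi(Y,r)=\ell(Y)+\beta r/2$.

The drift in (2) is measurable and locally bounded, and convexity of $\ell$ gives

$$
\theta^\top\nabla\mathcal L(\theta)\geqslant\beta\|\theta\|^2-2\ell(0). \tag{4}
$$

Hence (2) has a non-explosive solution, unique in law. It is reversible for $d\mu=e^{-\mathcal L/\varepsilon}d\theta$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For an open set $W$, let

$$
\lambda(W)=\inf_{0\neq f\in C_c^\infty(W)}\varepsilon\|\nabla f\|_\mu^2/\|f\|_\mu^2 .
$$

The nonzero rows of $X$ cut $\mathbb R^d$ into finitely many closed, full-dimensional polyhedral cones. For almost every $\theta$, each $u_j$ is interior to one of them, denoted $Q_j$. A *fiber* is the set of networks with prescribed $\alpha_1,\dots,\alpha_m$ and $Q_1,\dots,Q_m$. Let $g_j=\nabla_{u_j}\mathcal L$. We use two facts:

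- On each fiber, $\mathcal L$ is smooth and $\beta$-strongly convex.
- If $z_j$ is multiplied by $s>0$ while $\widehat Y$ is kept fixed, then $g_j$ is multiplied by $s$.

This notation is adapted to $K\leqslant d$. If $d<K$, we exchange the layers: a fiber prescribes the $u_j$, we set $Q_j=\mathbb R^K$ and $g_j=\nabla_{\alpha_j}\mathcal L$, and $\alpha_j$ plays the role of $u_j$. Both facts remain true, and the proofs that use fibers are unchanged.

## 2 Redundant neurons and settled neurons

In Sections 2 to 4 we assume $m\geqslant2N+1=2nK+3$ and fix a level $H>\mathcal P^*$. At this width, some neuron can be removed while no other neuron comes close to vanishing.

**Proposition 1.** *To almost every $\theta$ one can measurably assign an index $j(\theta)$ and a path $(T_s\theta)_{0<s\leqslant1}$ with $T_1\theta=\theta$ such that the following hold.*

1. *$T_s$ multiplies neuron $j(\theta)$ by $s$, and each other neuron by a factor in $[c,C]$.*
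2. *$\Psi(T_s\theta)=\Psi(\theta)$ and $\|\partial_sT_s\theta\|\leqslant C\|\theta\|$.*
3. *If $j(\theta)$ is constant on a measurable set $E$, then $\int_E\varphi(T_s\theta)\,d\theta\leqslant Cs^{-(d+K)}\int_{T_sE}\varphi\,d\theta$ for all $\varphi\geqslant0$.*

The factor $s^{-(d+K)}$ is wasteful, because $T_s$ also compresses the thermal fluctuations of $u_j$. The next definition describes those fluctuations.

**Definition 1 (Settled neurons).** Let $\eta=C_0\sqrt\varepsilon$. Neuron $j$ is *settled* if

$$
g_j^\top(v-u_j)\geqslant-\eta\|v-u_j\|-\eta^2\qquad\text{for all }v\in Q_j. \tag{5}
$$

We denote by $\mathcal G$ the set of networks with $\mathcal L\leqslant H+1$ whose neurons are all settled, and we set $\mathcal G_j=\{\theta\in\mathcal G: j(\theta)=j\}$.

**Lemma 1.** *If $C_0$ is large enough, then $\mathcal G$ has conditional $\mu$-probability at least $1/2$ on every fiber that meets $\{\mathcal L\leqslant H\}$.*

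We now restore the fluctuations. For $\theta\in\mathcal G_j$, draw $\xi$ uniformly from

$$
A(g_j,Q_j)=\{\xi\in Q_j:\ \|\xi\|\leqslant\eta,\ g_j^\top\xi\leqslant\eta^2\}.
$$

Let $\theta^s$ be $T_s\theta$ with $su_j$ replaced by $su_j+\xi$. The same $\xi$ is used for every $s$.

**Proposition 2.** *For all $0<s\leqslant1$ and $\varphi\geqslant0$,*

$$
\int_{\mathcal G_j}\mathbb E\,\varphi(\theta^s)\,d\mu(\theta)\leqslant Cs^{-\kappa}\int\varphi\,d\mu .
$$

This bound is uniform up to the kinks of the ReLU and requires no non-degeneracy of the stationary points.

## 3 From descent paths to spectral bounds

A neuron of norm $O(\sqrt\varepsilon)$ can be turned in any direction at an energy cost of $O(\varepsilon)$. Regrowing it by a Frank–Wolfe step, as in Bach (2017), lowers the loss of a suboptimal network. Together with Proposition 2, this gives our central estimate.

**Theorem 1.** *For every $\delta>0$, the set $\Omega=\{\mathcal P^*+\delta<\mathcal L<H\}$ satisfies $\lambda(\Omega)\geqslant c\,\varepsilon^\nu/\log^2(1/\varepsilon)$. The logarithm can be omitted if $\kappa\neq2$.*

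Passing directly from this bound to a fixed initialization would cost another factor $1/\varepsilon$. We avoid that loss by showing that only finitely many levels are slow.

**Proposition 3.** *For every $h\in\mathbb R$ there are $\delta_h,c,C>0$ such that, for $C\varepsilon\leqslant\Delta<\delta_h$, both sets $W_\pm=\{\Delta<\pm(\mathcal L-h)<\delta_h\}$ satisfy $\lambda(W_\pm)\geqslant c\Delta^2/\varepsilon$.*

## 4 Global convergence

### 4.1 Langevin dynamics finds a global optimum

**Theorem 2.** *Let $m\geqslant2nK+3$ and $b>\nu$. For all small $\varepsilon$ and every initialization with $\mathcal L(\theta_0)\leqslant H$, with probability at least $1-\varepsilon$ the solution of (2) satisfies*

$$
\mathcal L(\theta_t)\leqslant\mathcal P^*+4\varepsilon\log^2(1/\varepsilon)\qquad\text{whenever }\ \varepsilon^{-\nu}\log^5(1/\varepsilon)\leqslant t\leqslant\varepsilon^{-b}.
$$

The exponent does not depend on the sample size, the width or the geometry of the data.

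### 4.2 Polynomial cooling and discrete steps

**Corollary 1.** *Let $m\geqslant 2nK+3$ and $0<a<1/\nu$. Start (2) anywhere at time $1$, and use the temperature $2^{-ak}$ during $[2^k,2^{k+1})$. Then, almost surely, $\mathcal L(\theta_t)-\mathcal P^*=O(t^{-a}\log^2t)$.*

**Corollary 2.** *Run (3) with constant temperature $\varepsilon$ and constant step $\gamma\leqslant\varepsilon^{3b+15}$. Under the assumptions of Theorem 2, its conclusion holds for the iterates, with $t=k\gamma$ and with probability at least $1-2\varepsilon$.*

Thus, on any fixed problem, stochastic gradient Langevin dynamics reaches accuracy $\delta$ in $\delta^{-O(\kappa)}$ iterations as $\delta\to0$.

## 5 Non-spurious valleys that trap SGD

For a vector $x$, let $x'$ denote its first $\kappa$ coordinates and $x''$ the others. Vectors of $\mathbb R^\kappa$ are padded with zeros when needed, and $\mathbf 1=e_1+\dots+e_\kappa$.

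**Example 1.** Take $M=P_0P_0^\top$, where $P_0\in\mathbb R^{\kappa\times\kappa}$ is invertible with positive entries. Such matrices $M$ form an open set of symmetric matrices. By Sard's theorem, we can choose $M$ to be a regular value of $P\mapsto PP^\top$ on every coordinate subspace of $\mathbb R^{\kappa\times m}$, for every $m$.

Use the loss $\frac12\|\widehat Y-Y\|^2$ on the $2\kappa$ samples $\pm e_i$, with labels

$$
y(e_i)=(M+\beta I)e_i,\qquad y(-e_i)=-\beta e_i-\mathbf 1 .
$$

Let $Y^\circ$ be the prediction equal to $Me_i$ at $e_i$ and to $0$ at $-e_i$, and put $R=\widehat Y-Y^\circ$. Expanding the square gives, for a constant $\mathcal L^\circ$,

$$
\mathcal L=\mathcal L^\circ+\tfrac12\|R\|^2+\sum_j\Big[\tfrac\beta2\|y_j\|^2+(\mathbf 1^\top\alpha_j)\|\sigma(-u_j')\|_1\Big], \tag{6}
$$

where $y_j=(u_j'-\alpha_j',u_j'',\alpha_j'')$. Let $V$ be the matrix with columns $v_j=(u_j'+\alpha_j')/2$. The loss equals $\mathcal L^\circ$ on the plateau

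$$
\mathcal S=\{\theta:\ y_j=0\text{ for all }j,\ V\geqslant0,\ VV^\top=M\}.
$$

Adding the neuron $(-te_1,-te_1)$ changes the loss by $-t^2+O(t^4)$, so $\mathcal L^\circ>\mathcal P^*$. Splitting the columns of $P_0$ gives a point $\theta^\circ\in\mathcal S$ with no zero neuron.

**Theorem 3.** *In Example 1, the following hold for every width $m>\kappa$.*

1. *Let $b<\nu$ and start (2) at $\theta^\circ$. Then $\sup_{t\leqslant\varepsilon^{-b}}|\mathcal L(\theta_t)-\mathcal L^\circ|\to0$ in probability as $\varepsilon\to0$.*
2. *Run (2) with $\varepsilon(t)\asymp t^{-a}$, where $a>1/\nu$. From every initialization, $\mathcal L(\theta_t)\to\mathcal L^\circ$ with positive probability.*
3. *The same holds for noisy SGD with $\gamma_k\asymp k^{-b}$, where $1/(1+\nu)<b<1$.*

Hence the exponents in Theorem 2 and Corollary 1 are sharp. For $\kappa\geqslant3$, part 3 includes the standard choice $b=1/2$, at widths where no spurious valley exists.

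Two cases remain open here. One is the critical rate $a=1/\nu$. The other is the converse of part 3 for several outputs, since Corollary 2 needs steps much smaller than the temperature.

## A Proofs of main results

### A.1 Proof of Proposition 2

At $T_s\theta$, the loss is $\mathcal L(\theta)$ and the gradient in $u_j$ is $sg_j$. Since $su_j+\xi\in Q_j$,

$$
\mathcal L(\theta^s)\leqslant\mathcal L(\theta)+sg_j^\top\xi+C\|\xi\|^2\leqslant\mathcal L(\theta)+C\varepsilon .
$$

It therefore suffices to prove the inequality with Lebesgue measure in place of $\mu$.

Change variables to $\widetilde\theta=T_s\theta$ by Proposition 1, at the cost $Cs^{-(d+K)}$. Fix a cone $Q$ and all coordinates of $\widetilde\theta$ except $\widetilde u_j\in Q$. Write $\widetilde u_j=su$, which contributes the factor $s^d$. Let $\mathcal U$ be the set of $u$ for which $\widetilde\theta\in T_s\mathcal G_j$, and put $g(u)=s^{-1}\nabla_{u_j}\mathcal L(\widetilde\theta)$.

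The average of $\varphi$ over $\xi$ is at most its integral over the whole coordinate $u_j$, divided by $\operatorname{vol}A(g(u),Q)$. So the proposition follows from

$$
\operatorname{vol}\mathcal U\leqslant C\operatorname{vol}A(g(u),Q)\qquad\text{for every }u\in\mathcal U. \tag{7}
$$

Let $u,v\in\mathcal U$. Both $(u,g(u))$ and $(v,g(v))$ satisfy (5). By strong convexity,

$$
\beta\|v-u\|^2\leqslant(g(v)-g(u))^\top(v-u)\leqslant2\eta\|v-u\|+2\eta^2 .
$$

Consequently,

$$
\|v-u\|\leqslant C_1\eta,\qquad g(u)^\top(v-u)\leqslant g(v)^\top(v-u)\leqslant C\eta^2. \tag{8}
$$

It remains to translate $\mathcal U-u$ into $Q$. Fix generators $q_1,\dots,q_r$ of $Q$ and write $u=\sum_ic_iq_i$ with $c_i\geqslant0$. For a large constant $C_2$, set

$$
\bar u=\sum_i\min(c_i,C_2\eta)\,q_i .
$$

Then $\|\bar u\|\leqslant C\eta$. Since $u-\bar u\in Q$, inequality (5) gives $g(u)^\top\bar u\leqslant C\eta^2$.

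Let $a^\top x\geqslant0$ be one of the finitely many inequalities defining $Q$. If some $i$ has $a^\top q_i>0$ and $c_i>C_2\eta$, then $a^\top\bar u\geqslant C_1\eta\|a\|$ by the choice of $C_2$. Otherwise $a^\top\bar u=a^\top u$. In both cases $a^\top(v-u+\bar u)\geqslant0$.

With (8), this shows that $\mathcal U-u+\bar u\subseteq C\cdot A(g(u),Q)$, which proves (7). ∎

### A.2 Proof of Theorem 1

Let $f\in C_c^\infty(\Omega)$.

**Part 1: shrinking a neuron.** Let $\bar f$ be the conditional $\mu$-mean of $f$ on each fiber. By Brascamp and Lieb (1976), a density on a convex set with a $\rho$-strongly convex potential has Poincaré constant at most $1/\rho$. Hence $\|f-\bar f\|_\mu\leqslant\sqrt{\varepsilon/\beta}\,\|\nabla f\|_\mu$. Lemma 1 then gives

$$
\|f\|_\mu\leqslant C\sqrt\varepsilon\,\|\nabla f\|_\mu+\sqrt2\sum_j\|\bar f\,1_{\mathcal G_j}\|_\mu .
$$

For $\theta\in\mathcal G_j$, the point $\theta^1$ lies in the fiber of $\theta$. The point $\theta^{\sqrt\varepsilon}$ lies in $Z_j=\{\|z_j\|\leqslant C\sqrt\varepsilon\}$. The path between them has bounded speed, so

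$$
|\bar f(\theta)|\leqslant|f-\bar f|(\theta^1)+C\int_{\sqrt\varepsilon}^1\|\nabla f(\theta^s)\|\,ds+|f1_{Z_j}|(\theta^{\sqrt\varepsilon}).
$$

Take $L^2$ norms in $(\theta,\xi)$. Minkowski's inequality and Proposition 2 yield

$$
\|f\|_\mu\leqslant C\Big(\int_{\sqrt\varepsilon}^1s^{-\kappa/2}ds\Big)\|\nabla f\|_\mu+C\varepsilon^{-\kappa/4}\sum_j\|f1_{Z_j}\|_\mu . \tag{9}
$$

**Part 2: regrowing it.** Fix a network $\theta^*$, of some width $m'$, with $\mathcal L(\theta^*)\leqslant\mathcal P^*+\delta/2$. The vector $\Psi(\theta^*)$ is the average of the vectors $\psi(\sqrt{m'}z_i^*)$. By convexity of $\Phi$, for each $\theta\in\Omega$ one of the finitely many neurons $z=\sqrt{m'}z_i^*$ satisfies

$$
\nabla\Phi(\Psi(\theta))^\top\big(\psi(z)-\Psi(\theta)\big)\leqslant-\delta/2 .
$$

For $\theta\in Z_j\cap\Omega$, define $T'_s\theta$ by replacing $z_j$ with $z_j+sz$ and multiplying the other neurons by $\sqrt{1-s^2}$. Then

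$$
\Psi(T_s'\theta)=\Psi(\theta)+s^2\big(\psi(z)-\Psi(\theta)\big)+O(s\sqrt\varepsilon+\varepsilon).
$$

So there is a constant $s_0\in(0,1/2)$ with $\mathcal L(T_s'\theta)\leqslant\mathcal L(\theta)-\delta s^2/4+C\varepsilon$ for $s\leqslant s_0$. For each choice of $z$, the map $T_s'$ is affine with determinant bounded below. Therefore

$$
\int_{Z_j\cap\Omega}\varphi(T'_s\theta)\,d\mu\leqslant Ce^{-\delta s^2/(4\varepsilon)}\int\varphi\,d\mu\qquad(\varphi\geqslant0).
$$

Integrating $\nabla f$ along $s\in[0,s_0]$ as in Part 1, we get

$$
\|f1_{Z_j}\|_\mu\leqslant C\sqrt\varepsilon\,\|\nabla f\|_\mu+Ce^{-c/\varepsilon}\|f\|_\mu .
$$

Insert this in (9) and absorb the last term. The ratio $\|f\|_\mu/\|\nabla f\|_\mu$ is then $O(1)$ for $\kappa=1$, $O(\log(1/\varepsilon))$ for $\kappa=2$, and $O(\varepsilon^{1/2-\kappa/4})$ for $\kappa\geqslant3$. ∎

### A.3 Proof of Theorem 2

Put $w=\varepsilon\log^2(1/\varepsilon)$. Call a probability *negligible* if it is $O(\varepsilon^r)$ for every $r$. The next lemma is proved in Appendix B.4.

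**Lemma 2.** *Start (2) at a point of loss $h\leqslant H$, and let $W=\{|\mathcal L-h|<w\}$. Except with negligible probability, uniformly in the starting point, (a) the process leaves $W$ by time $\varepsilon+2w/(\varepsilon\lambda(W))$, and (b) its loss stays below $h+w$ until time $\varepsilon^{-b}$.*

Cover $[\mathcal P^*,H]$ by finitely many intervals $(h-\delta_h/2,h+\delta_h/2)$ from Proposition 3. Let $\mathcal H\subset[\mathcal P^*,H]$ be the set of their centers.

Consider the levels $h_i=\mathcal L(\theta_0)-iw$, $i\geqslant 0$, that exceed $\mathcal P^*+3w$, and the windows $W_i=\{|\mathcal L-h_i|<w\}$. Assign to each $h_i$ a center $h\in\mathcal H$ whose interval contains it.

If $|h_i-h|\geqslant2w$, Proposition 3 gives $\lambda(W_i)\geqslant c|h_i-h|^2/\varepsilon$. The times in Lemma 2(a) for all such windows sum to at most

$$
C+Cw\sum_{k\geqslant1}(kw)^{-2}\leqslant C/\varepsilon .
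$$

At most $5|\mathcal H|$ windows remain, and their assigned centers satisfy $h>\mathcal P^*$. As $\mathcal H$ is finite, Theorem 1 applies to them with a fixed $\delta$ and with $H+1$ in place of $H$. Their times sum to at most $C\varepsilon^{-\nu}\log^4(1/\varepsilon)$.

Apply Lemma 2 successively, using the strong Markov property and a union bound over the $O(1/w)$ windows. Except with negligible probability, each window is left through its lower boundary within the stated time. The loss is thus at most $\mathcal P^*+3w$ at some time before $\varepsilon^{-\nu}\log^5(1/\varepsilon)$. A last application of Lemma 2(b) concludes the proof. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** By (4) and Itô's formula, $\sup_t\mathbb E\|\theta_t\|^2<\infty$. Given $\delta>0$, we can therefore choose $H$ with $\mathbb P(\mathcal L(\theta_{2^k})>H)\leqslant\delta$ for all $k$.

Stage $k$ has temperature $\varepsilon_k=2^{-ak}$ and length $\varepsilon_k^{-b}$, where $b=1/a>\nu$. Suppose a late stage $k$ starts below $H$. By induction, the conclusions of Theorem 2 and Lemma 2(b) hold in this stage and all later ones, except with probability $2\sum_{l\geqslant k}\varepsilon_l$. They imply the stated rate. Let $k\to\infty$ and then $\delta\to0$. ∎

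**Corollary 2.** Let $T=\varepsilon^{-b}$. Multiply the gradient and its estimate by a smooth, compactly supported cutoff equal to one on $\{\mathcal L\leqslant H+1\}$. By Lemma 2(b), it suffices to show that the two modified processes, observed at the times $k\gamma\leqslant T$, are within $o(\varepsilon)$ in total variation.

The modified drift $F$ is bounded and is Lipschitz on each activation region. Let $x_i$ be a nonzero row of $X$. Apply Itô's formula to $\phi(x_i^\top u_j)$, where $\phi''=1_{[-r,r]}$ and $|\phi'|\leqslant r$. It shows that the diffusion spends expected time at most $CTr/\varepsilon$ within distance $r$ of an activation boundary.

Let $\underline t$ be the last multiple of $\gamma$ before $t$. Then $\mathbb E\|\theta_t-\theta_{\underline t}\|^2\leqslant C\gamma$. By Girsanov's theorem, the relative entropy of the diffusion with respect to the full-gradient Euler scheme is at most

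$$
\frac1{4\varepsilon}\,\mathbb E\int_0^T\|F(\theta_t)-F(\theta_{\underline t})\|^2dt\leqslant\frac{CT}\varepsilon\Big(\frac\gamma{r^2}+\frac r\varepsilon\Big).
$$

For $r=\gamma^{1/3}$ this is $O(\varepsilon^3)$.

After normalization, the gradient estimate shifts each Gaussian step by a centered vector $\zeta$ with $\|\zeta\|^2\leqslant C\gamma/\varepsilon$. The resulting $\chi^2$ divergence is $\mathbb Ee^{\zeta^\top\tilde\zeta}-1\leqslant C\gamma^2/\varepsilon^2$, where $\tilde\zeta$ is an independent copy. Over $T/\gamma$ steps, the relative entropy is again $O(\varepsilon^3)$. Pinsker's inequality, applied to both comparisons, concludes the proof. ∎

### A.5 Proof of Theorem 3

We construct a Lyapunov function that keeps the process near $\mathcal S$ and keeps every neuron away from zero.

For noisy SGD, use the time $t=\sum_{l<k}\gamma_l$. Then $\varepsilon\asymp t^{-a}$ with $a=b/(1-b)>1/\nu$. Let $\bar\varepsilon=t^{-a}$ in parts 2 and 3, and $\bar\varepsilon=\varepsilon$ in part 1. For a small $\iota>0$, set $\varrho=\bar\varepsilon^{1/2-\iota}$. Set $\rho=\bar\varepsilon^{1/2-2\iota}$ if $\kappa\geqslant3$, and let $\rho$ be a small constant if $\kappa\leqslant2$. We stop the process when it leaves the region

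$$
\Delta:=\operatorname{dist}(\theta,\mathcal S)<\varrho,\qquad r_j:=\|v_j\|>\rho\quad\text{for all }j. \tag{10}
$$

In this region $\Delta=o(r_j)$, $\|R\|\leqslant C\Delta$ and $\mathbf 1^\top\alpha_j\asymp r_j$.

Let $\mathcal A$ be the generator of (2), or the expected increment of (3) divided by $\gamma_k$. For SGD we replace $\xi_k$ by zero when $\|\xi_k\|>\varepsilon_k^{-1/10}$. These events have summable probabilities. The modified noise is centered and isotropic, and all steps are $o(\rho)$.

The functions below are minima of smooth functions with locally uniformly bounded Hessians. It is enough to bound $\mathcal A$ on a function attaining the minimum. This is immediate for (3), and follows by mollification for (2). Points on activation boundaries have probability zero and are ignored.

**Part 1: regularity of the plateau.** Let $\mathcal M=\{P:PP^\top=M\}$, and let $\mathcal M_\delta$ be the subset where all entries are at least $\delta$. At each $P\in\mathcal M_0$, the map $P\mapsto PP^\top$ is a submersion in the positive entries of $P$, by the choice of $M$. Any nearby matrix can thus be returned to $\mathcal M$ by changing only those entries, by an amount proportional to its constraint violation. Compactness gives, near $\mathcal M_0$ and for small $\delta\geqslant0$,

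$$
\operatorname{dist}(V,\mathcal M_\delta)\leqslant C\big(\delta+\|\sigma(-V)\|+\|VV^\top-M\|\big). \tag{11}
$$

Write $h_j=\|\sigma(-u_j')\|_1$. Let $R_+$ be the block of $R$ formed by the samples $e_i$ and the first $\kappa$ outputs. Then $VV^\top-M=R_+ +O\big(\sum_j(\|y_j\|+h_j)\big)$. So (11) with $\delta=0$ implies

$$
\Delta^2\leqslant C\Big(\|R\|^2+\sum_j(\|y_j\|^2+h_j^2)\Big). \tag{12}
$$

**Part 2: confinement near the plateau.** Let $\theta^*$ be a nearest point of $\mathcal S$. Put $\bar h_j=\sum_{i\leqslant\kappa:\,u_{ji}<0}(u^*_{ji}-u_{ji})\geqslant h_j$.

In the direction $\theta-\theta^*$, the $j$-th bracket of (6) has derivative at least $\beta\|y_j\|^2+cr_j\bar h_j$. The derivative of $R$ is $R+O(\Delta^2+\sum_jr_j\bar h_j)$. Since $r_j\bar h_j\geqslant h_j^2$ and $\|R\|\leqslant C\Delta$, inequality (12) gives

$$
(\theta-\theta^*)^\top\nabla\mathcal L(\theta)\geqslant c\Delta^2 .
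$$

Expanding $\|\theta-\theta^*\|^{2p}$ and using Young's inequality, we obtain $\mathcal A\Delta^{2p}\leqslant-c\Delta^{2p}+C\varepsilon^p$ for each integer $p\geqslant 1$. Hence $J_1=(\Delta/\varrho)^{2p}$ satisfies

$$
\mathcal AJ_1\leqslant C\varepsilon^{2p\iota}. \tag{13}
$$

The time dependence of $\varrho$ contributes $O(J_1/t)$, which the negative term absorbs for large $t$.

**Part 3: motion along the plateau.** Let $\chi_j\in\{0,1\}^\kappa$ indicate the negative entries of $u_j'$. Differentiating (6) shows that the mean drift of $v_j$ is

$$
Sv_j+f_j+O(\Delta^2),\qquad S=-\tfrac12(R_++R_+^\top),\qquad f_j=\tfrac12(\mathbf 1^\top\alpha_j)\big(\chi_j+o(\|\chi_j\|)\big).
$$

The term $f_j$ is the push of the walls of the orthant.

For $G$ near $M$, let $\Gamma(G)$ be the positive definite solution of $\Gamma G\Gamma=M$. Define $\zeta=\Gamma(VV^\top)V\in\mathcal M$, with columns $\zeta_j$. At a point of $\mathcal M$, the differential of $V\mapsto\zeta$ fixes tangent vectors. It annihilates the normal vectors, which are the products of a symmetric matrix with $V$. It is therefore the orthogonal projection onto the tangent space. Since $S$ is symmetric and $S=O(\Delta)$, the first-order drift of $\zeta$ is $O(\Delta^2)$ apart from the wall terms.

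We control the walls with a corrector of the kind used for reflected diffusions (Lions and Sznitman, 1984). Fix a small $\delta>0$ and let $\Xi=\operatorname{dist}(\zeta,\mathcal M_\delta)^2$, attained at $P$. By (11), $\|\zeta-P\|\leqslant C\delta$, so the normal component of $\zeta-P$ is $O(\delta^2)$. At the entries marked by $\chi_j$, we have $\zeta-P\leqslant-\delta+O(\Delta)$. Thus $f_j$ decreases $\Xi$ at rate at least $c\delta\|f_j\|$.

If $\kappa\geqslant3$, choose $0<q<(\kappa-2)/2$. Otherwise take $q=1$. Set

$$
\omega(x)=\|x\|^2+\tau(\mathbf 1^\top x)^2,\qquad J_2=e^{C_3\Xi}\sum_j\omega(\zeta_j)^{-q}.
$$

On $\mathbb R^\kappa$, the Laplacian of $\|x\|^{-2q}$ is $2q(2q+2-\kappa)\|x\|^{-2q-2}$. For $\kappa\geqslant3$, we can therefore fix $\tau>0$ so small that the Laplacian of $\omega^{-q}$ is at most $-c\|x\|^{-2q-2}$. For $\kappa\leqslant2$, take $\tau=1$.

The direct effect of $f_j$ on $\zeta_j$ increases $\omega(\zeta_j)$, because $\nabla\omega(\zeta_j)^\top\chi_j\geqslant c\tau r_j\|\chi_j\|$. Its effect through $\Gamma$ changes each $\log\omega(\zeta_i)$ at rate $O(\|f_j\|)$. For large $C_3$, the total contribution of the walls to $\mathcal AJ_2$ is therefore non-positive.

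The remaining first-order terms are $O(\Delta^2r_j^{-2q-1})$. In the Hessian of the $j$-th summand, every term that differentiates $\Gamma$ or $\Xi$ is $O(r_j^{-2q-1})$.

For SGD there are two more terms. The gradient estimate of neuron $j$ is $O(r_j)$, so the second moment of $\widehat g_k$ contributes $O(\varepsilon r_j^{-2q-1})$. The third-order remainder is $O(\varepsilon^2r_j^{-2q-3})=o(\varepsilon r_j^{-2q-2})$.

For $\kappa\geqslant3$, we conclude that

$$
\mathcal AJ_2\leqslant\sum_jr_j^{-2q-2}\big(C\varrho^2r_j-c\varepsilon\big)\leqslant C\varrho^2(\varrho^2/\varepsilon)^{2q+1}. \tag{14}
$$

The last step holds because a summand is positive only if $r_j\geqslant c\varepsilon/\varrho^2$. For $\kappa\leqslant2$, the radius $\rho$ is constant, and the same estimates give $\mathcal AJ_2\leqslant C_\rho\varrho^2$.

**Part 4: conclusion.** Let $J=J_1+\rho^{2q}J_2$, and note that $\rho$ is non-increasing in time. By Part 3, the drift of $\rho^{2q}J_2$ is at most $C\varepsilon^{1+q-\iota(8q+4)}$ if $\kappa\geqslant3$, and at most $C_\rho\varepsilon^{1-2\iota}$ otherwise.

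Fix $\nu'<\nu$. If $\kappa\geqslant3$, take $q$ close to $(\kappa-2)/2$. Then take $\iota$ small and $p$ large. With (13), this gives $\mathcal AJ\leqslant C\varepsilon^{\nu'}$.

On leaving (10), we have $J\geqslant c_0$ for a constant $c_0>0$ independent of $\rho$. By optional stopping, the probability of leaving during $[t_0,t_1]$ is at most

$$
c_0^{-1}\Big(J(t_0,\theta_{t_0})+C\int_{t_0}^{t_1}\varepsilon(t)^{\nu'}dt\Big). \tag{15}
$$

Moreover, $J=O(\rho^{2q})$ at $\theta^\circ$.

For part 1, take $b<\nu'<\nu$. Then (15) tends to zero as $\varepsilon\to0$, followed by $\rho\to0$ when $\kappa\leqslant2$.

For parts 2 and 3, take $\nu'$ with $a\nu'>1$. Choose $\rho$ small if $\kappa\leqslant2$, and then $t_0$ large. From a small ball around $\theta^\circ$, the process stays in (10) forever, with no truncation of the noise, with probability at least $1/2$. The Gaussian noise gives this ball positive probability at time $t_0$ from every initialization. On the resulting event $\Delta\to0$, and so $\mathcal L\to\mathcal L^\circ$. ∎

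## B Proofs of intermediate results

### B.1 Proof of Proposition 1

Write $z_i=\sqrt{p_i}\,\widehat z_i$ with $\|\widehat z_i\|=1$. Up to a constant, Lebesgue measure is $\prod_ip_i^{(d+K)/2-1}dp_i\,d\widehat z_i$. Since $m>2N$, there is $\vartheta>1$ with $\vartheta\sqrt{N/(m-N)}<1$.

Fix the directions $\widehat z_i$, and partition the weights into boxes $\prod_i[\bar p_i,\vartheta\bar p_i)$, where each $\bar p_i$ is an integer power of $\vartheta$. For one box, let $\Pi$ be the orthogonal projector onto

$$
\Big\{x\in\mathbb R^m:\ \sum_ix_i\bar p_i\psi(\widehat z_i)=0\Big\}.
$$

Its trace is at least $m-N$. Let $j$ be the first index with $\Pi_{jj}\geqslant1-N/m$, and set $x=\Pi e_j/\Pi_{jj}$. Then $x_j=1$ and

$$
\sum_{i\neq j}x_i^2=\frac{1-\Pi_{jj}}{\Pi_{jj}}\leqslant\frac N{m-N}.
$$

On this box, define $T_s$ by keeping the directions and setting

$$
p_i(s)=p_i-(1-s^2)\,\frac{p_j}{\bar p_j}\,x_i\bar p_i .
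$$

This preserves $\Psi$ and gives $p_j(s)=s^2p_j$. For $i\neq j$, we have $|p_i(s)/p_i-1|\leqslant\vartheta\sqrt{N/(m-N)}<1$. Properties 1 and 2 follow.

On each box the map is linear in $p$ with determinant $s^2$. Its Jacobian for Lebesgue measure is therefore of order $s^2\cdot s^{d+K-2}$. Given $s$, $j$ and the image point, every original weight is determined up to a bounded factor. So only boundedly many boxes contain a preimage, which proves property 3. ∎

### B.2 Proof of Lemma 1

Let $\mathcal L_0\leqslant H$ be the minimum of $\mathcal L$ on the fiber. Contracting the fiber by a factor two toward its minimizer at least halves $\mathcal L-\mathcal L_0$, by convexity. Hence the conditional mean of $e^{(\mathcal L-\mathcal L_0)/(2\varepsilon)}$ is at most $2^{md}$. So $\mathcal L\leqslant\mathcal L_0+C\varepsilon$ with conditional probability at least $1/2$.

At such a point, take $v\in Q_j\setminus\{u_j\}$ and $s=\min\{1,\sqrt\varepsilon/\|v-u_j\|\}$. Moving $u_j$ to $u_j+s(v-u_j)$ lowers the loss by at most $C\varepsilon$. Taylor's formula then gives $s\,g_j^\top(v-u_j)\geqslant-C\varepsilon$. Dividing by $s$ proves (5). ∎

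### B.3 Proof of Proposition 3

We use Hironaka's resolution of singularities in the following form (Watanabe, 2009, Chapter 2). Let $f_1,\dots,f_r$ be real analytic near $\theta_0$, none identically zero. There is a proper analytic map $\pi$ from a manifold to a neighborhood of $\theta_0$ that is an isomorphism over $\{f_1\cdots f_r\neq0\}$. Moreover, each point of the manifold is the origin of coordinates $y$ in which every $f_i\circ\pi$ and $\det d\pi$ is a monomial times a non-vanishing analytic function.

Fix a closed activation region $\mathcal C$, and let $\mathcal L_{\mathcal C}$ be the analytic function that agrees with $\mathcal L$ on it. At $\theta_0\in\mathcal C\cap\{\mathcal L=h\}$, apply the theorem to $\mathcal L_{\mathcal C}-h$ and the nonzero linear forms $x_i^\top u_j$.

Near a point of $\pi^{-1}(\theta_0)$, some coordinate, say $y_1$, has exponent $k\geqslant1$ in $(\mathcal L_{\mathcal C}-h)\circ\pi$. The vector field $y_1\partial_1$ multiplies this function by $k+O(y_1)$. Divide the field by that factor. The resulting field multiplies $\det d\pi$ and each $(x_i^\top u_j)\circ\pi$ by a bounded function.

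Glue these fields by a partition of unity around the compact set $\pi^{-1}(\theta_0)$, and push them forward. Then glue again over the compact set $\mathcal C\cap\{\mathcal L=h\}$. For some $\delta_h>0$, this gives a vector field $F$ that is smooth in the interior of $\mathcal C\cap\{0<|\mathcal L-h|<\delta_h\}$ and satisfies

$$
F^\top\nabla\mathcal L=\mathcal L-h,\qquad\|F\|+|\operatorname{div}F|\leqslant C,\qquad|F^\top\nabla(x_i^\top u_j)|\leqslant C|x_i^\top u_j| .
$$

The divergence is bounded because pushing forward adds to it only the logarithmic derivative of $\det d\pi$ along the field.

Let $f\in C_c^\infty(W_\pm)$, and integrate $F^\top\nabla(f^2e^{-\mathcal L/\varepsilon})$ by parts on $\mathcal C$. There is no boundary term, since the normal component of $F$ vanishes at the walls. Summing over the finitely many regions gives

$$
(\Delta/\varepsilon-C)\,\|f\|_\mu^2\leqslant C\|f\|_\mu\|\nabla f\|_\mu ,
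$$

which proves the proposition. ∎

### B.4 Proof of Lemma 2

Let $D=m(d+K)$, and let $E$ be the event that $|\mathcal L(\theta_t)-h|<w/2$ for all $t\leqslant\varepsilon$. The loss is Lipschitz on bounded sets, so $\mathbb P(E^c)\leqslant Ce^{-cw^2/\varepsilon^2}$, which is negligible.

Over time $\varepsilon$, the Girsanov density of the stopped process with respect to Brownian motion has a bounded second moment. The Brownian endpoint has density at most $C\varepsilon^{-D}$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[\varphi(\theta_\varepsilon)1_E]\leqslant C\varepsilon^{-D/2}\Big(\int_{|\mathcal L-h|<w/2}\varphi^2\,d\theta\Big)^{1/2}. \tag{16}
$$

**(a)** Let $\varphi(\theta)$ be the probability of staying in $W$ for time $t$ when started at $\theta$. The killed semigroup has norm at most $e^{-\lambda(W)t}$ on $L^2(\mu)$. Hence $\|\varphi\|_{L^2(d\theta)}\leqslant Ce^{w/\varepsilon-\lambda(W)t}$. For $t=2w/(\varepsilon\lambda(W))$, the right side of (16) is negligible.

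**(b)** Let $T=\varepsilon^{-b}$, let $\tau$ be the hitting time of $\{\mathcal L\geqslant h+w\}$, and put $\varphi(\theta)=\mathbb P_\theta(\tau\leqslant T)$. The variational characterization of equilibrium potentials (Fukushima et al., 2011, Chapters 2 and 4) gives

$$
\int\mathbb E_\theta\, e^{-\tau/T}d\mu(\theta)\leqslant\|f\|_\mu^2+T\varepsilon\|\nabla f\|_\mu^2
$$

for every bounded Lipschitz $f$ equal to one on $\{\mathcal L\geqslant h+w\}$.

Take $f=1+(\mathcal L-h-w)/\varepsilon$, clipped to $[0,1]$. This yields $\int\varphi\,d\mu\leqslant C(1+T/\varepsilon)e^{-(h+w)/\varepsilon}$. Since $\varphi^2\leqslant\varphi$, the integral in (16) is at most $C(1+T/\varepsilon)e^{-w/(2\varepsilon)}$. The right side of (16) is again negligible. ∎
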